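\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\begin{document}

\title{A Short Proof of the Capacity Bounds\\ of Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Al-Bashabsheh and Yongacoglu showed that, in an undirected multicast network with $k\geq 2$ terminals of edge connectivity $\lambda$, fractional routing achieves throughput at least $\lambda k/(2(k-1))$. The coding gain over fractional routing is therefore at most $2(k-1)/k$. We give a two-paragraph proof. If a maximum tree packing fills every edge, the bound follows by counting degrees. If it does not, an unfilled edge can be contracted. The proof uses no splitting off, no tree packing theorem and no linear programming duality. We also derive their integer and half-integer bounds for three terminals and integer capacities from Menger's theorem alone.
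\end{abstract}

\section{Introduction}

The coding gain of a multicast network measures how much throughput is lost when nodes may only copy and forward symbols, instead of combining them as in \cite{ACLY}. Li and Li \cite{LiLi} proved that in an undirected network the gain over half-integer routing is at most $2$. Al-Bashabsheh and Yongacoglu \cite{AY} refined this for fractional routing. Their main result \cite[Theorem 3]{AY} is that $k\geq2$ terminals of edge connectivity $\lambda$ admit a fractional routing throughput of $\lambda k/(2(k-1))$. For three terminals they also gave integer and half-integer bounds \cite[Theorem 1]{AY}. This note reproves both theorems.

We know of two earlier routes to the main result. The first removes the relay nodes by Mader's splitting-off theorem (see \cite{Frank}) and then packs spanning trees by the theorem of Tutte and Nash-Williams \cite{Tutte,NW}. This is the route of \cite{AY}, and it remains in use \cite[Section 3.1]{AKL}. The second uses linear programming duality to pass from packing trees to finding one short tree under arbitrary edge lengths \cite{CV,JMS}. It then applies the bound $2(k-1)/k$ on the integrality gap of the undirected cut relaxation, which is proved by splitting off \cite{GB} or by growing moats around the terminals \cite{AKR,GW}.

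Our proof works directly with a maximum packing and needs no edge lengths or moats. From the second route it keeps only the degree count in a tree, inequality (\ref{eq:degree}) below, which is the count used in \cite{AKR,GW}. The closest argument we know is that of Chekuri, Quanrud and Xu \cite[Section 5]{CQX} for a different problem, the linear relaxation of minimum $k$-cut. They contract the edges of value zero, and then use complementary slackness to count edges in a spanning tree packing that fills every edge. We have not found the proof below for Steiner trees in the literature.

The three-terminal integer bound is due to Kriesell \cite{Kriesell}, whose theorem is quoted in \cite{AY}. We include a direct proof so that nothing is left to that citation, and claim no new idea for it. Rerouting two families of Menger paths to get the ratio $3/4$ goes back to Jain, Mahdian and Salavatipour \cite{JMS}. Our way of moving marks along the paths is the deferred acceptance procedure of Gale and Shapley \cite{GS}, in the form familiar from Pym's linkage theorem \cite{Pym,DT}.

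For many terminals, better bounds on the gain itself are now known. The worst-case gain over fractional routing equals the integrality gap of the bidirected cut relaxation \cite{AC}, which is below $2$ \cite{BGT} and in fact at most $1.898$ \cite{PT}. Those results compare routing with coding. The comparison with $\lambda$ studied here is tight for every $k$.

Section II fixes notation. Section III treats three terminals, then any number of terminals, and ends with tight examples. The main proof is in Section III-B and can be read without Section III-A.

\section{Definitions}

A network is a finite undirected multigraph $G=(V,E)$ with a positive capacity $c(e)$ on each edge. Loops play no role and are deleted whenever they arise. The set $A\subseteq V$ of \textit{terminals} consists of the source and the receivers. We assume that $k=|A|\geq 2$ and that $A$ lies in one component of $G$. For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$. The \textit{connectivity} $\lambda=\lambda(A)$ is the least total capacity $c(\delta(S))$ over all $S$ that contain some but not all terminals.

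An \textit{$A$-tree} is a subtree of $G$ that contains $A$ and whose leaves are all terminals. Every connected subgraph containing $A$ contains an $A$-tree: take a spanning tree of it and repeatedly delete non-terminal leaves. We write $d_T(v)$ for the degree of $v$ in a tree $T$.

A routed symbol reaches all receivers exactly when it is carried along some $A$-tree. So \textit{rate $h/n$ is achievable by routing over $n$ time units} if there are $h$ $A$-trees, repetitions allowed, that use each edge $e$ at most $n\,c(e)$ times. The suprema of these rates for $n=1$, for $n=2$ and over all $n$ are the routing capacities $\pi_i$, $\pi_{\frac12}$ and $\pi_f$. With $\gamma$ the coding capacity, the corresponding gains are $\mathfrak{G}_i=\gamma/\pi_i$, $\mathfrak{G}_{\frac12}=\gamma/\pi_{\frac12}$ and $\mathfrak{G}_f=\gamma/\pi_f$.

A \textit{packing} $x$ gives each $A$-tree $T$ a real weight $x_T\geq0$ so that
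\[
\sum_{T\ni e}x_T\leq c(e)\qquad\text{for every } e\in E .
\]
An edge is \textit{full} if equality holds for it. The \textit{value} of $x$ is $|x|=\sum_T x_T$. The packings form a nonempty compact set, so one of them has maximum value. This value is $\pi_f$, by rounding the weights (Appendix, part A).

\section{Bounds on Routing Rates in Undirected Networks}

All information sent from the source to a receiver crosses every cut between them, so $\gamma\leq\lambda$. This standard cut-set bound is used only in the two corollaries, to turn lower bounds on routing into upper bounds on gain.

\subsection{Networks with Three Terminals}

\noindent\textbf{Theorem 1}: \textit{In an undirected network with three terminals and integer capacities,}
\[
\pi_i\geq\left\lfloor\frac{3\lambda+1}{4}\right\rfloor,\qquad
\pi_{\frac12}\geq\frac12\left\lfloor\frac{3\lambda}{2}\right\rfloor,\qquad
\pi_f\geq\frac{3\lambda}{4}.
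\]

These bounds imply those of \cite[Theorem 1]{AY} (Appendix, part B).

\smallskip
\noindent\textbf{Proof}: Let $A=\{s,a,b\}$, and replace each edge $e$ by $c(e)$ parallel unit edges. By Menger's theorem, two vertices that cannot be separated by deleting fewer than $\lambda$ edges are joined by $\lambda$ edge-disjoint paths. Take edge-disjoint paths $P_1,\ldots,P_\lambda$ from $a$ to $b$, and edge-disjoint paths $Q_1,\ldots,Q_\lambda$ from $s$ to $a$. Call an edge \textit{shared} if it lies on some $P_i$ and on some $Q_j$.

Mark the first shared edge of each $Q_j$ that has one. While some $P_i$ carries three or more marks, choose one that is neither first nor last on $P_i$. Move it to the next shared edge of its $Q_j$, or erase it if there is none. Marks only move forward, so this stops, with at most two marks on each $P_i$. Let $L_j$ be the part of $Q_j$ before its marked edge, or all of $Q_j$ if it is unmarked. The stretch between the first and last marks of a path $P_i$ never shrinks, and a mark only leaves an edge strictly inside such a stretch. Hence
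\begin{itemize}
\item[$(*)$] every shared edge of an $L_j$ lies strictly between the two marked edges of some $P_i$.
\end{itemize}

Let $z$, $u$ and $t$ count the paths $P_i$ with zero, one and two marks, and let $w$ count the unmarked $Q_j$. Then
\[
z+u+t=\lambda=w+u+2t,\qquad\text{so}\qquad z=t+w .
\]
Call a connected subgraph containing $p$ and $q$ a \textit{$pq$-link}. We form the following subgraphs.
\begin{itemize}
\item Each unmarked $P_i$ is an $ab$-link, and each unmarked $Q_j$ is an $sa$-link.
\item Each $P_i$ with one mark, together with the $L_j$ leading to that mark, is connected and contains $A$.
\item From each $P_i$ with two marks, keep the segment from $a$ through the first marked edge and the segment from the second marked edge to $b$. Adding to each the $L_j$ leading to its mark gives an $sa$-link and an $sb$-link.
\end{itemize}
By $(*)$ all these subgraphs are edge-disjoint.

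Two links of different types together form a connected subgraph containing $A$. Pair $w$ of the $ab$-links with $w$ of the $sa$-links. There remain $t$ links of each of the three types. Listing them in cyclic order of type and pairing neighbours gives $\lfloor 3t/2\rfloor$ more pairs. Since $t\leq\lambda/2$, the number of edge-disjoint $A$-trees is at least
\[
u+w+\left\lfloor\frac{3t}{2}\right\rfloor
=\lambda-\left\lceil\frac t2\right\rceil
\geq\frac{3\lambda-2}{4}.
\]
Rounding up gives the bound on $\pi_i$. Apply this bound with all capacities multiplied by $n$. The case $n=2$ gives the bound on $\pi_{\frac12}$. In general we get a rate of at least $3\lambda/4-1/(2n)$, which gives the bound on $\pi_f$. $\blacksquare$

\smallskip
\noindent\textbf{Corollary 1}: \textit{In an undirected network with three terminals and integer capacities,}
\[
\mathfrak{G}_i\leq\frac{\lambda}{\lfloor(3\lambda+1)/4\rfloor},\qquad
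\mathfrak{G}_{\frac12}\leq\frac{2\lambda}{\lfloor3\lambda/2\rfloor},\qquad
\mathfrak{G}_f\leq\frac43 .
\]
\noindent\textbf{Proof}: Combine Theorem 1 with $\gamma\leq\lambda$. $\blacksquare$

\subsection{Networks with Any Number of Terminals}

\noindent\textbf{Theorem 2}: \textit{In an undirected network with positive real capacities and $k\geq2$ terminals of connectivity $\lambda$, a maximum packing $x$ satisfies}
\[
\pi_f=|x|\geq\frac{\lambda}{2}\cdot\frac{k}{k-1}.
\]

\noindent\textbf{Proof}: We use induction on $|V|$.

\textit{Suppose that every edge is full in $x$.} In any tree $T$ we have $\sum_{v\in V(T)}(d_T(v)-2)=-2$. In an $A$-tree the non-terminals contribute nonnegative terms to this sum, so
\begin{equation}\label{eq:degree}
\sum_{a\in A}d_T(a)\leq 2k-2 .
\end{equation}
The edges at each terminal have total capacity at least $\lambda$, and they are all full. Therefore
\[
k\lambda\leq\sum_{a\in A}c(\delta(\{a\}))
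=\sum_T x_T\sum_{a\in A}d_T(a)\leq(2k-2)\,|x| .
\]

\textit{Suppose that some edge $e$ is not full.} Then $e$ alone is not an $A$-tree, or we could increase its weight. (In particular, this case does not arise when $|V|=2$.) Contract $e$, making the new vertex a terminal if either end of $e$ was one. Between $2$ and $k$ terminals remain. Their connectivity is at least $\lambda$, since every cut separating them is a cut of $G$ separating $A$. As $k/(k-1)$ is decreasing in $k$, induction gives a packing in $G/e$ of value at least $\lambda k/(2(k-1))$. Each of its trees, together with $e$, contains an $A$-tree of $G$. Transfer its weight to one such $A$-tree. The resulting weights $y$ have the same total and respect every capacity of $G$ except possibly $c(e)$. Since $x$ leaves room on $e$, the mixture $(1-\theta)x+\theta y$ is a packing for small $\theta>0$. By the maximality of $x$,
\[
|x|\geq|y|\geq\frac{\lambda k}{2(k-1)} .\qquad\blacksquare
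\]

By part A of the Appendix, for every $\epsilon>0$ and all sufficiently large $n$, routing over $n$ time units achieves a rate of at least $\lambda k/(2(k-1))-\epsilon$. This is the full statement of \cite[Theorem 3]{AY}. The proof there also passes through a half-integer estimate for general $k$, which is not part of that statement. Our argument does not control denominators and does not recover that estimate.

\smallskip
\noindent\textbf{Corollary 2}: \textit{In an undirected network with $k\geq2$ terminals,}
\[
\mathfrak{G}_f\leq 2\,\frac{k-1}{k}<2 .
\]
\noindent\textbf{Proof}: Combine Theorem 2 with $\gamma\leq\lambda$. $\blacksquare$

\subsection{Examples}

\textit{Example 1} (from \cite{AY}): Let $G$ be a cycle with unit capacities and $k$ terminals, so that $\lambda=2$. The terminals divide the cycle into $k$ arcs, and the $A$-trees are the $k$ paths obtained by omitting one arc. Each edge lies in $k-1$ of them. Weight $1/(k-1)$ on each path fills every edge and has value $k/(k-1)$. Adding the capacity constraints of one edge from each arc shows that no packing is larger. Thus Theorem 2 is tight for every $k$.

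\textit{Example 2}: Let $G$ consist of three terminals, with the three pairs joined by $\lfloor\lambda/2\rfloor$, $\lceil\lambda/2\rceil$ and $\lceil\lambda/2\rceil$ unit edges. The connectivity is $\lambda$. There are $\lceil3\lambda/2\rceil$ edges and every $A$-tree uses two, so $\pi_i\leq\lfloor(3\lambda+1)/4\rfloor$. Thus the integer bound of Theorem 1 is tight for every positive integer $\lambda$, as was already known \cite{Kriesell}.

\appendix

\subsection{The maximum value of a packing is $\pi_f$.}

\noindent\textbf{Proof}: Suppose that $h$ $A$-trees use each edge $e$ at most $n\,c(e)$ times. Dividing their multiplicities by $n$ gives a packing of value $h/n$. Conversely, let $x$ be a packing with $N$ positive weights. For any $n$, take $\lfloor nx_T\rfloor$ copies of each $T$. These use each edge $e$ at most $n\,c(e)$ times, and they achieve a rate of at least $|x|-N/n$, which tends to $|x|$. $\blacksquare$

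\subsection{Theorem 1 implies the three-terminal bounds of \cite{AY}.}

\noindent\textbf{Proof}: The bounds stated there are $\pi_i\geq\lfloor(6\lambda-3)/8\rfloor$, $\pi_{\frac12}\geq\frac12\lfloor(12\lambda-3)/8\rfloor$ and $\pi_f\geq3\lambda/4-\epsilon$. The first two follow from
\[
\frac{3\lambda+1}{4}>\frac{6\lambda-3}{8}
\qquad\text{and}\qquad
\frac{3\lambda}{2}>\frac{12\lambda-3}{8}.
\]
For the third, the proof of Theorem 1 gives $\epsilon=1/(2n)$ over $n$ time units. $\blacksquare$

\end{document}
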